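# ITERATIVE THRESHOLDING AT LINEAR SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In experiments, iterative thresholding recovers far more spikes and sines than coherence arguments predict. We prove that it recovers a constant fraction of the dimension. The result holds for every well-conditioned deterministic dictionary in $\mathbb C^d$ with bounded redundancy and coherence $O(d^{-1/2})$. It covers GENERAL IT and BLOCK IT with soft or firm thresholding. For a random signal with up to $\gamma d$ terms and arbitrary dynamic range, the threshold may be halved at every step, and the error decays at the same rate. In noise, the iteration reproduces shrinkage in an orthonormal basis, up to a small relative error. The main tool is a restricted isometry theorem for random index sets with arbitrary dependence.

## 1. INTRODUCTION

A signal that mixes several kinds of structure is often sparse in a union of bases, although it is sparse in none of them alone. The cheapest way to look for its representation is to correlate the residual with the atoms, apply the shrinkage of Donoho and Johnstone [2], and repeat.

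Herrity, Gilbert, and Tropp [1] studied two such methods, GENERAL IT and BLOCK IT. They proved that the first recovers a sum of $m$ atoms under a coherence condition that allows $m=O(\sqrt d)$. For the Dirac–Fourier dictionary with $d=128$, the condition guarantees 6 terms, whereas their experiments recovered about 30. They left open the reason for this gap, the convergence of BLOCK IT to the right coefficients, and the choice of threshold.

Later work addresses parts of these questions. Coherence analyses with decreasing thresholds [3] remain at $m=O(\sqrt d)$. The restricted isometry property gives fast convergence [4], but the Dirac comb violates that property at order $2\sqrt d$. A single thresholding step handles $O(d/\log d)$ random terms of comparable size [5]. Universality theorems [6] describe a fixed number of iterations in mean square, which does not give exact recovery.

More is known about Basis Pursuit (BP). Candès and Romberg [7] reached $m$ of order $d$ up to logarithmic factors, and Tropp [8] showed that a linear number of random spikes and sines are well conditioned. Chen et al. recently proved linear sparsity for subsampled unitary matrices [9], and the sharp phase transition for a class that includes unions of mutually unbiased bases [10]. Their sparsity range is wider than ours. Their theorems concern the minimizer of a convex program, however, and give no convergence rate for these iterations.

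We analyze the iterations themselves at $m\le\gamma d$, which is the optimal order. Theorem 3.5 says that each step equals shrinkage in an orthonormal basis, plus a small multiple of the previous error. To our knowledge, this gives the first dimension-free linear rate for iterative thresholding at linear sparsity in the Dirac–Fourier dictionary.

The difficulty is that the iterates may now contain a constant fraction of the wrong atoms. These atoms depend on the signal, and they could form a comb. We show that a random set cannot be badly conditioned unless part of it is predictable. We then show that the selected sets remain unpredictable.

Section 2 describes the model and the algorithms. Section 3 proves the main theorems, and Section 4 applies them to recovery and denoising.

## 2. PRELIMINARIES

The dictionary is a $d\times N$ complex matrix $\Phi$ with unit-norm columns. Put $W=I-\Phi^*\Phi$, so that the coherence is $\mu=\max|W_{jk}|$. We write $W_R$ for the principal submatrix indexed by $R$, and $v_R$ for a subvector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

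Fix $K\ge2$. The dictionary is *$K$-flat* if
$$\|\Phi\|^2\le K\qquad\text{and}\qquad \mu\le K/\sqrt N .$$
Then $\|W\|\le K$ and $N\le Kd$. A union of $J\ge2$ mutually unbiased bases is $J$-flat. In particular, the Dirac–Fourier dictionary is 2-flat. Throughout, $\Phi$ is $K$-flat, and $C,C_1,C_2\ge1$ are constants that depend only on $K$.

### 2.1. Sparse signals

We observe
$$s=\Phi\alpha+\sigma g,$$
where $\sigma\ge0$ and $g$ is a standard complex Gaussian vector. We write $\nu=\sigma\Phi^*g$. The vector $\alpha$ vanishes outside a random set $\Lambda$ that satisfies
$$\mathbb P\{A\subset\Lambda\}\le\rho^{|A|}\quad\text{for every }A.\tag{1}$$
A uniformly random set of $m$ atoms satisfies (1) with $\rho=m/N$.

For $l\in\Lambda$, we take $\alpha_l=r_l\xi_l$. The radii $r_l\ge0$ are arbitrary and may depend on $\Lambda$. The $\xi_l$ are uniform on the annulus $\mathbb A=\{\frac12\le|\xi|\le1\}$. The set $\Lambda$, the vector $g$, and the $\xi_l$ are independent.

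Every density that decreases with the modulus is a mixture of uniform laws on discs, and hence on annuli $r\mathbb A$. By conditioning on the radii, we therefore cover complex Gaussian coefficients with arbitrary variances.

### 2.2. Iterative thresholding (IT) algorithms

A *shrinkage rule* is an odd Lipschitz map $f:\mathbb C\to\mathbb C$ that vanishes for $|y|\le1$ and whose bias $b(y)=f(y)-y$ satisfies
$$|b(y)|\le K,\qquad \|Db(y)\|\le \frac K{1+|y|}\quad\text{a.e.}\tag{2}$$
Thus $f$ is $(K+1)$-Lipschitz. We apply $f_\tau(y)=\tau f(y/\tau)$ entrywise.

Soft thresholding satisfies (2) with $K=2$. Firm thresholding [11] agrees with hard thresholding except on a ramp $1<|y|<1+\delta$, where the modulus is interpolated linearly. For $\delta\le1$, it satisfies (2) with $K=3/\delta$.

**Algorithm (IT).** *Partition the atoms into $J\le K$ blocks, and let $U_1,U_2,\dots$ run through the blocks cyclically.*

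1. *Set $c^0=0$.*
2. *At step $n$, leave the entries outside $U_n$ unchanged and set*
$$c^n_{U_n}=f_{\tau_n}\big(c^{n-1}+\Phi^*(s-\Phi c^{n-1})\big)_{U_n}.$$

With one block, this is GENERAL IT. When the blocks are orthonormal bases, it is BLOCK IT. Our $\tau$ is the $\theta/2$ of [1].

### 2.3. Standard tools

We use four facts. See [12] for (T2) and (T3).

**(T1)** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun). If the subset is symmetric and the map is odd, taking the odd part gives an odd extension.

**(T2)** Let $\omega$ be a $C$-Lipschitz image of a standard Gaussian vector. If $\mathbb P\{\omega\in\mathcal T\}\ge1/4$ and $u\ge1$, then, with probability at least $1-e^{-u}$, some $\omega'\in\mathcal T$ has $\|\omega-\omega'\|^2\le Cu$. This applies to $\omega=(\xi,g)$, by polar coordinates.

**(T3)** If a real random variable $F$ satisfies $\operatorname{Var}\psi(F)\le C\,\mathbb E\psi'(F)^2$ for all smooth Lipschitz $\psi$, then $\mathbb P\{|F-\mathbb EF|>t\}\le Ce^{-t/C}$.

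**(T4)** Let $D_n,E_n\ge0$, with $D_n=0$ for $n<0$. Suppose that $D_n\le\zeta\sum_{i=1}^JD_{n-i}+E_n$ for $n\ge0$, where $\zeta\le16^{-J}/J$. Then $D_n\le\sum_{k=0}^n16^{k-n}E_k$, by induction.

## 3. MAIN RESULTS

### 3.1. Restricted isometry on a typical family

We first say what it means for a random set to be unpredictable. No independence is required.

**Definition 3.1.** Let $0<\varepsilon<1\le L$. A random set $S\subset\{1,\dots,N\}$ is *$(\varepsilon,L)$-diffuse* if, for every fixed set $A$ and every $u\ge N^{1/4}$,
$$\mathbb P\big\{|S\cap A|>\varepsilon|A|+LN^{1/4}u^{3/4}\big\}\le e^{-u}.\tag{3}$$

Taking $A$ to be the whole index set shows that, for large $N$,
$$\mathbb E|S|\le2\varepsilon N,\qquad \mathbb P\{|S|>2\varepsilon N\}\le e^{-N^{1/4}}.\tag{4}$$

For spikes and sines chosen independently and uniformly, a bound like the next one appears in [8]. Our proof uses Maurey's empirical method, as in [13]. We apply it in $\ell_4$, a norm that is also central to [10].

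**Lemma 3.2.** *If $S$ is $(\varepsilon,L)$-diffuse and $N\ge N_0(\varepsilon,L)$, then $\mathbb E\|W_S\|\le CL\varepsilon^{1/80}$.*

*Proof.* Since $W_S$ has zero trace, $\|W_S\|\le\lambda_{\max}(W_S)+\lambda_{\max}(-W_S)$. The two terms are treated alike. Let $x$ be a top unit eigenvector of $W_S$, extended by zero, with $x=0$ if $S$ is empty.

Put $\kappa_a=4^a/N$. Let $a$ range over the integers $a_0\le a\le a_1$ for which
$$\varepsilon N^{-1/2}\le\kappa_a\le\sqrt\varepsilon .$$
Let $I_a=\{l:2^{-a-1}<|x_l|\le2^{-a}\}$, and let $x^a$ be the part of $x$ on $I_a$. Write
$$x=h+\sum_ax^a+t,$$
where $h$ holds the larger entries and $t$ the smaller ones. We have $\|h\|_1\le2^{a_0}$ and $\sum_a4^{-a}|I_a|\le4$. The coherence bound, (4), and Hölder's inequality give, respectively,
$$|\langle h,Wh\rangle|\le4K\varepsilon,\qquad \mathbb E\|t\|^2\le2\sqrt\varepsilon,\qquad\|x^a\|_{4/3}\le2^{(a+1)/2}.\tag{5}$$

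*Step 1: a short description of each level.* Put
$$p_a=2h+2\sum_{a'<a}x^{a'}+x^a .$$
Then $\|p_a\|_1\le2^{a+2}$. Hence $p_a$ is a convex combination of zero and the $4N$ vectors with a single nonzero entry, equal to $\pm2^{a+3}$ or $\pm\mathrm i2^{a+3}$. The images of these vectors under $W$ have entries of size at most $C2^a/\sqrt N$.

Average $n_a=\lceil N\kappa_a^{29/20}\rceil$ independent samples from the convex combination. By the fourth moment bound for independent sums, applied in each coordinate, some outcome $q_a$ satisfies
$$\|W(p_a-q_a)\|_4\le C2^aN^{-1/4}n_a^{-1/2}.\tag{6}$$
Fix such a $q_a$ as a function of $S$. It takes at most $\binom{4N+n_a}{n_a}$ values. The $\sigma$-field $\mathcal F_a$ generated by $q_{a_0},\dots,q_a$ therefore has at most $e^{H_a}$ atoms, where
$$H_a=CN\kappa_a^{7/5}.$$
For large $N$, we have $H_a\ge\varepsilon^{7/5}N^{3/10}\ge N^{1/4}$.

*Step 2: the unpredictable part.* Put
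$$\bar x^a=\mathbb E[x^a\mid\mathcal F_a],\qquad v^a=x^a-\bar x^a,\qquad v=h+\sum_av^a.$$
Since $W$ is Hermitian,
$$\langle v,Wv\rangle=\langle h,Wh\rangle+\sum_a\operatorname{Re}\Big\langle v^a,W\Big(2h+2\sum_{a'<a}v^{a'}+v^a\Big)\Big\rangle.$$
The vector in parentheses differs from $p_a-q_a$ by an $\mathcal F_a$-measurable vector, and $\mathbb E[v^a\mid\mathcal F_a]=0$. We may therefore replace it by $p_a-q_a$ under the expectation. By (5) and (6),
$$|\mathbb E\langle v,Wv\rangle|\le4K\varepsilon+C\sum_a2^{3a/2}N^{-1/4}n_a^{-1/2}\le4K\varepsilon+C\sum_a\kappa_a^{1/40}\le C\varepsilon^{1/80}.\tag{7}$$

*Step 3: the predictable part.* Let $\pi_{a,l}=\mathbb P\{l\in I_a\mid\mathcal F_a\}$, so that $|\bar x^a_l|\le2^{-a}\pi_{a,l}$. Let $A_a=\{l:\pi_{a,l}>2\varepsilon\}$, and put
$$m_a=\mathbb E|I_a\cap A_a|=\mathbb E\sum_{l\in A_a}\pi_{a,l}\ge2\varepsilon\,\mathbb E|A_a|.$$
The set $A_a$ takes at most $e^{H_a}$ values. Apply (3) to each of them with $u=2H_a$. Since $I_a\subset S$,
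$$m_a\le\varepsilon\,\mathbb E|A_a|+LN^{1/4}(2H_a)^{3/4}+Ne^{-H_a}.$$
The first term is at most $m_a/2$, so $m_a\le CL4^a\kappa_a^{1/20}$. Consequently,
$$\Big(\mathbb E\Big\|\sum_a\bar x^a\mathbf 1_{A_a}\Big\|^2\Big)^{1/2}\le\sum_a2^{-a}\sqrt{m_a}\le C\sqrt L\,\varepsilon^{1/80}.$$
For the remaining entries, expand the square:
$$\mathbb E\Big\|\sum_a\bar x^a\mathbf 1_{A_a^c}\Big\|^2\le2\,\mathbb E\sum_l\sum_a\sum_{a'\ge a}2^{-a-a'}\pi_{a,l}\cdot2\varepsilon\le32\varepsilon .$$

Since $x-v=t+\sum_a\bar x^a$, we obtain $\mathbb E\|x-v\|^2\le CL\varepsilon^{1/40}$. The lemma follows from (7) and
$$|\langle x,Wx\rangle-\langle v,Wv\rangle|\le K\|x-v\|\,(2+\|x-v\|).\qquad\blacksquare$$

Because the lemma allows arbitrary dependence, it can be turned into a statement about every pair of typical sets.

**Theorem 3.3.** *Let $L\ge1$ and $\eta_0>0$. Suppose that $\varepsilon\le\varepsilon_0(K,L,\eta_0)$ and $N\ge N_0(\varepsilon,L)$. There is a family $\mathcal G$ of index sets with the following properties.*

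1. *All $R,R'\in\mathcal G$ satisfy $|R|\le2\varepsilon N$ and $\|W_{R\cup R'}\|\le\eta_0$.*
2. *Every $(\varepsilon,L)$-diffuse set belongs to $\mathcal G$ with probability at least $1-3e^{-N^{1/4}}$.*

*Proof.* Call an ordered pair $(R,R')$ *bad* if $\|W_{R\cup R'}\|>\eta_0$. We allow $R=R'$. A *cover* is a function $\chi$ from index sets to $[0,1]$ such that $\chi(R)+\chi(R')\ge1$ on every bad pair.

Let $P$ be the law of a diffuse set. Among symmetric weights $w\ge0$ on bad pairs with $\sum_{R'}w(R,R')\le P(R)$ for all $R$, choose one of maximal total mass $\beta$. By maximality, every bad pair contains a set whose constraint is tight. The indicator of the tight sets is thus a cover, and its $P$-mean is at most $\beta$.

Suppose that $\beta\ge e^{-N^{1/4}}$, and draw $(R,R')$ from $w/\beta$. Both marginals are bounded by $P/\beta$. Applying (3) with $3u$ in place of $u$ shows that $R\cup R'$ is $(2\varepsilon,6L)$-diffuse. Yet $\|W_{R\cup R'}\|>\eta_0$ surely. For small $\varepsilon_0$, this contradicts Lemma 3.2.

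Every diffuse law therefore has a cover of mean at most $e^{-N^{1/4}}$. The diffuse laws and the covers form compact convex sets. By the minimax theorem, a single cover $\chi$ works for all diffuse laws. Take
$$\mathcal G=\{R:\chi(R)<\tfrac12,\ |R|\le2\varepsilon N\}.$$
This family contains no bad pair. Markov's inequality and (4) give the second property. $\blacksquare$

### 3.2. A Poincaré inequality with poles

When $r\gg\tau$, the bias $b((r\xi+x)/\tau)$ changes rapidly near $\xi=-x/r$. The next lemma shows that such points are harmless in two real dimensions. It is what removes all dependence on the dynamic range.

**Lemma 3.4.** *Let $y_0,\dots,y_n\in\mathbb C$, and put $V(\xi)=1+\sum_i4^{-i}|\xi-y_i|^{-1}$. If $\xi$ is uniform on $\mathbb A$ and $F$ is real and Lipschitz, then*
$$\operatorname{Var}F(\xi)\le C\,\mathbb E\big[\,|\nabla F(\xi)|^2/V(\xi)^2\,\big].$$

*Proof.* Cover $\mathbb A$ by four half-annuli, rotated through right angles. Consecutive pieces overlap in positive measure, so it suffices to treat one piece. Moving each $y_i$ to a nearest point of the piece decreases $V$ by at most a factor of two. After a bi-Lipschitz change of variables, we may assume that the piece is the unit square.

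Put $G=|\nabla F|/V$, and write $\langle G\rangle_Q$ for its mean on a subsquare $Q$ of side $t$. Call a horizontal or vertical segment across $Q$ *good* if

- its distance from each $y_i$ is at least $2^{-i}t/100$, and
- the mean of $G$ along it is at most $100\langle G\rangle_Q$.

In each direction, at least 95% of the segments are good. On a good segment $V\le201/t$, so $F$ oscillates by at most $C\langle G\rangle_Q$ on almost every such segment. One good vertical segment meets all the horizontal ones. Hence $F$ is within $C\langle G\rangle_Q$ of a constant on 95% of $Q$.

We now use Lerner's formula, in the form of [14, Thm. 2.3]. Let $o(Q)$ be the least number such that $F$ is within $o(Q)$ of a constant on $15/16$ of $Q$. The formula provides a family of dyadic squares $Q$, with pairwise disjoint subsets $E(Q)$ of at least half their area, such that
$$|F-\operatorname{median}F|\le2\sum_Qo(Q)\mathbf 1_Q\quad\text{a.e.}$$
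We have shown that $o(Q)\le C\langle G\rangle_Q$. Let $M$ be the dyadic maximal operator. For every $h\ge0$,
$$\int|F-\operatorname{median}F|\,h\le C\sum_Q\langle G\rangle_Q\langle h\rangle_Q|E(Q)|\le C\int MG\cdot Mh\le C\|G\|_{L^2}\|h\|_{L^2}.$$
Duality completes the proof. $\blacksquare$

### 3.3. Convergence of the iterations

If $\Phi$ were an orthonormal basis, every step would return $f_{\tau_n}(\alpha+\nu)$. Our main theorem says that redundancy changes this very little.

**Theorem 3.5.** *For every $K\ge2$ and $\eta\in(0,1)$, there is a $\gamma>0$ with the following property. Let $N\ge1/\gamma$ and $\rho\le\gamma$. Let the positive thresholds $\tau_1,\dots,\tau_T$ satisfy*
$$\tau_n/2\le\tau_{n+1}\le\tau_n,\qquad \max_lr_l\le K\tau_1,\qquad\sigma\le\gamma\tau_T.$$
*Then, with probability at least $1-T\exp(-\gamma N^{1/6})$, we have $\|W_\Lambda\|\le\eta/(K+1)$ and*
$$\big\|\big(c^n-f_{\tau_n}(\alpha+\nu)\big)_{U_n}\big\|\le\eta\,\|c^{n-1}-\alpha\|\qquad(1\le n\le T).\tag{8}$$
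*The same holds when the $\xi_l$ are uniform on the unit circle, provided that $\max_lr_l\le K\tau_T$.*

*Proof.* We choose the constants in the following order. First, $\eta_0\le\eta/(K+1)$ is small in terms of $K$. Next, $L=L(K)$ is the constant found in Step 5. Then $\varepsilon$ is small, and finally $\gamma$ is small. Let $\mathcal G$ be the family of Theorem 3.3.

Write $\mathbb P_\Lambda$ for probability over $\omega=(\xi,g)$ with $\Lambda$ fixed. Put $\tau_0=\tau_1$ and $e^n=c^n-\alpha$.

*Step 1: a contractive surrogate.* For any $e\in\mathbb C^N$, define
$$B_n(e,g)=\{l:|(We)_l|+|\nu_l|>\tau_n\},\qquad S_n(e,g)=\Lambda\cup\operatorname{supp}e\cup B_n(e,g).$$
Let $\Psi_n(e,g)$ equal $We+\nu$ on $\Lambda$ and $f_{\tau_n}(We+\nu)$ off $\Lambda$. This vector is supported in $S_n(e,g)$. On the symmetric set where $S_n(e,g)\in\mathcal G$, Theorem 3.3 therefore gives
$$\|\Psi_n(e,g)-\Psi_n(e',g')\|^2\le C\eta_0^2\|e-e'\|^2+C\tau_n^2\|g-g'\|^2 .$$
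By (T1), the restriction of $\Psi_n$ to that set has an odd extension $\widetilde\Psi_n$ that obeys this bound everywhere.

Define a surrogate iteration by $y^0=-\alpha$, $x^0=0$, and
$$x^n=\widetilde\Psi_n(y^{n-1},g),\qquad y^n_l=x^n_l+\mathbf 1_\Lambda(l)\,\tau_n\,b\Big(\frac{\alpha_l+x^n_l}{\tau_n}\Big)\quad(l\in U_n).$$
The other entries of $y^n$ are unchanged. The vector $X^n=(y^n,x^n)/\tau_n$ is an odd Lipschitz function of $\omega$.

The algorithm thresholds $\alpha+We^{n-1}+\nu$. Hence $e^n$ obeys the same recursion, with $\Psi_n$ in place of $\widetilde\Psi_n$. Abbreviate $B_n=B_n(e^{n-1},g)$, $S_n=S_n(e^{n-1},g)$, and $S_0=\Lambda$. Then
$$y^n=e^n\quad\text{whenever }S_1,\dots,S_n\in\mathcal G.\tag{9}$$

Now compare two inputs $\omega$ and $\omega'$. Put $\beta_0=\|\xi-\xi'\|^2$ and, for $k\ge1$,
$$\beta_k=\sum_{l\in\Lambda}\Big|b\Big(\frac{r_l\xi_l+x_l^k}{\tau_k}\Big)-b\Big(\frac{r_l\xi'_l+x_l^k}{\tau_k}\Big)\Big|^2,$$
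where $x^k$ is evaluated at $\omega$ in both terms. Let
$$D_n=\|(y^n(\omega)-y^n(\omega'))_{U_n}\|^2/\tau_n^2,$$
with $U_0$ the whole index set. Then $D_0\le K^2\beta_0$. Each entry is updated once in every $J$ steps, and $\tau_{n-i}\le2^i\tau_n$. Therefore
$$D_n\le C\eta_0^2\sum_{i=1}^JD_{n-i}+C\|g-g'\|^2+2\beta_n.$$
For small $\eta_0$, (T4) yields
$$\|X^n(\omega)-X^n(\omega')\|^2\le C\|g-g'\|^2+C\sum_{k=0}^n16^{k-n}\beta_k.\tag{10}$$

*Step 2: exponential tails.* Let $F$ be a real 1-Lipschitz function of $X^n$. We claim that
$$\mathbb P_\Lambda\{|F-\mathbb E_\Lambda F|>t\}\le Ce^{-t/C}.\tag{11}$$

Write $\nabla_l$ for the gradient in $\xi_l$. Let $\omega'\to\omega$ in (10), and use (2). At every point where $F$ is differentiable, we obtain
$$\|\nabla_gF\|^2+\sum_{l\in\Lambda}\frac{|\nabla_lF|^2}{V_l^2}\le C,\qquad V_l=1+\sum_{k=1}^n\frac{4^{k-n}r_l}{\tau_k+|r_l\xi_l+x^k_l|}.$$

Freeze every variable except $\xi_l$. Since $|b|\le K$, each $\beta_k$ is now at most $4K^2$. By (10), $x^k_l$ stays within $C\tau_k$ of a number $z_k$ that does not depend on $\xi_l$. For $r_l>0$, it follows that
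$$V_l\le1+C\sum_{k=1}^n4^{k-n}|\xi_l+z_k/r_l|^{-1}.$$
If $r_l=0$, then $V_l=1$. In either case Lemma 3.4 applies in the variable $\xi_l$.

The Efron–Stein and Gaussian Poincaré inequalities now give
$$\operatorname{Var}_\Lambda\psi(F)\le C\,\mathbb E_\Lambda\Big[\psi'(F)^2\Big(\|\nabla_gF\|^2+\sum_l\frac{|\nabla_lF|^2}{V_l^2}\Big)\Big]\le C\,\mathbb E_\Lambda\psi'(F)^2.$$
Thus (11) follows from (T3).

The entries of $x^n$ are odd in $\omega$, so they have mean zero. By (11), $\mathbb E_\Lambda|x_l^n|^6\le C\tau_n^6$. The $\ell_6$ norm is 1-Lipschitz, so a second use of (11) gives
$$\mathbb P_\Lambda\{\|x^n\|_6>C_1N^{1/6}\tau_n\}\le C\exp(-N^{1/6}/C).\tag{12}$$

*Step 3: a modulus of continuity.* For $\xi,\xi'\in\mathbb A$, $x\in\mathbb C$, and any $r\ge0$,
$$\Big|b\Big(\frac{r\xi+x}\tau\Big)-b\Big(\frac{r\xi'+x}\tau\Big)\Big|\le C\min\Big\{1,\Big(1+\frac{|x|}\tau\Big)|\xi-\xi'|\Big\}.$$
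If $r\le4|x|$, this holds because $b$ is bounded and $K$-Lipschitz. Otherwise $|r\xi+x|\ge r/4$ throughout $\mathbb A$. We then integrate (2) along a path in $\mathbb A$ of length at most $C|\xi-\xi'|$.

Let $\Omega_n$ be the event that
$$S_k\in\mathcal G\quad\text{and}\quad\|x^k\|_6\le C_1N^{1/6}\tau_k\qquad(0\le k\le n).$$
Let $\omega\in\Omega_n$ and $k\le n$. The inequality $\min\{1,t^2\}\le t^{3/2}$ and Hölder's inequality give
$$\beta_k\le C\Big(\sum_l(1+|x_l^k|/\tau_k)^6\Big)^{1/4}\|\xi-\xi'\|^{3/2}\le CN^{1/4}\|\xi-\xi'\|^{3/2}.$$
If also $\|\omega-\omega'\|^2\le Cu$ and $u\le N$, then (10) yields
$$\|X^n(\omega)-X^n(\omega')\|^2\le CN^{1/4}u^{3/4}.\tag{13}$$

In the unit-circle case, $\beta_k\le K^4\|\xi-\xi'\|^2$. Then $X^n$ is $C$-Lipschitz by (10). This gives (13) directly, and Gaussian concentration gives (11) and (12). The rest of the proof is the same in both cases.

*Step 4: the selected atoms are diffuse.* Put $p_n=\mathbb P_\Lambda(\Omega_n^c)$ and $\varepsilon'=\varepsilon/(K+2)$. Let $\widehat B_n$ equal $B_n$ on $\Omega_{n-1}\cap\{p_{n-1}\le\frac12\}$, and let it be empty otherwise. We claim that $\widehat B_n$ is $(\varepsilon',C_2)$-diffuse. Fix $\Lambda$ with $p_{n-1}\le\frac12$.

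On vectors with at most $2\varepsilon N$ nonzero entries, the map $e\mapsto(We)_l$ is $2K\sqrt\varepsilon$-Lipschitz, by the coherence bound. Let $h_l$ be an odd extension from (T1). On $\Omega_{n-1}$, the vector $e^{n-1}$ is supported in $S_{n-1}\in\mathcal G$. There, (9) gives $(We^{n-1})_l=h_l(y^{n-1})$.

The variable $h_l(y^{n-1})$ has mean zero. By (11),
$$\mathbb P_\Lambda\big(\Omega_{n-1}\cap\{|(We^{n-1})_l|+|\nu_l|>\tau_n/2\}\big)\le Ce^{-1/(C\sqrt\varepsilon)}+e^{-1/(16\gamma^2)}\le\varepsilon'/4,$$
once $\varepsilon$ and then $\gamma$ are small.

Fix a set $A$, and let $Y$ count the $l\in A$ with $|(We^{n-1})_l|+|\nu_l|>\tau_n/2$. By Markov's inequality, the event
$$\mathcal T=\Omega_{n-1}\cap\{Y\le\varepsilon'|A|\}$$
has $\mathbb P_\Lambda(\mathcal T)\ge1/4$. Let $1\le u\le N$. By (T2), outside an event of probability $e^{-u}$, some $\omega'\in\mathcal T$ has $\|\omega-\omega'\|^2\le Cu$.

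Suppose also that $\omega\in\Omega_{n-1}$. Consider an index in $B_n(\omega)\cap A$ that is not counted by $Y(\omega')$. At this index, $|(We^{n-1})_l|+|\nu_l|$ differs by more than $\tau_n/2$ between the two inputs. By (9) and (13), there are at most $C_2N^{1/4}u^{3/4}$ such indices. Hence
$$|B_n\cap A|\le\varepsilon'|A|+C_2N^{1/4}u^{3/4}.$$
For $u>N$, this bound is trivial. Averaging over $\Lambda$ proves the claim.

*Step 5: conclusion.* Expanding a product and using (1) gives
$$\mathbb Ee^{|\Lambda\cap A|}\le(1+(e-1)\rho)^{|A|}\le e^{2\rho|A|}.$$
Thus $\Lambda$ is also $(\varepsilon',C_2)$-diffuse when $2\gamma\le\varepsilon'$. Omitting nonpositive indices, put
$$\widehat S_n=\Lambda\cup\widehat B_{n-J}\cup\dots\cup\widehat B_n.$$
Apply (3) with $2u$ in place of $u$ to each of these at most $K+2$ sets. It follows that $\widehat S_n$ is $(\varepsilon,L)$-diffuse with $L=2(K+2)C_2$. This constant depends only on $K$, as required.

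On $\Omega_{n-1}\cap\{p_{n-1}\le\frac12\}$, we have $\widehat B_k=B_k$ for all $k\le n$, and hence $S_n\subset\widehat S_n$. The random set that equals $S_n$ on this event and is empty otherwise is therefore $(\varepsilon,L)$-diffuse. Theorem 3.3 and (12) give
$$\mathbb E\big[(p_n-p_{n-1})\mathbf 1\{p_{n-1}\le\tfrac12\}\big]\le\delta_N:=C\exp(-N^{1/6}/C).$$
Likewise, $\mathbb Ep_0\le\delta_N$. The quantity inside the displayed expectation dominates the increment of $\min\{p_n,\frac12\}$. Hence
$$\mathbb P(\Omega_T^c)\le2\,\mathbb E\min\{p_T,\tfrac12\}\le2(T+1)\delta_N\le T\exp(-\gamma N^{1/6}).$$

Finally, on $U_n$ we have $c^n=f_{\tau_n}(\alpha+\nu+We^{n-1})$. Both this vector and $f_{\tau_n}(\alpha+\nu)$ vanish outside $S_n$, and so does $e^{n-1}$. On $\Omega_T$, the left side of (8) is therefore at most
$$(K+1)\|W_{S_n}\|\,\|e^{n-1}\|\le\eta\|e^{n-1}\|.$$
On the same event, $\Lambda\in\mathcal G$ gives $\|W_\Lambda\|\le\eta_0$. $\blacksquare$

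Oddness and concentration are also combined in [9], for a thresholding recursion that uses fresh random rows at each step. In Theorem 3.5 the dictionary is fixed, and no new randomness enters after the signal is drawn.

## 4. RECOVERY AND DENOISING

In this section, we assume the hypotheses of Theorem 3.5 with $\eta\le16^{-K}/K$. The first consequence shows how to set the threshold: start at the scale of the largest coefficient and halve it at each step.

**Corollary 4.1.** *On the event of Theorem 3.5,*
$$\|c^n-\alpha\|\le C\big(\tau_n\sqrt{|\Lambda|}+\|\nu\|\big)\qquad(n\le T).\tag{14}$$
*In particular, if $\sigma=0$ and $\tau_n=2^{1-n}\tau_1$, then* GENERAL IT *(soft) and* BLOCK IT *(soft) satisfy*
$$\|c^n-\alpha\|\le C\,2^{-n}\tau_1\sqrt{|\Lambda|}.$$

*Proof.* By (2),
$$\|f_{\tau_n}(\alpha+\nu)-\alpha\|\le K\tau_n\sqrt{|\Lambda|}+(K+1)\|\nu\|.$$
Put $D_n=\|e^n_{U_n}\|$, with $D_0=\|\alpha\|\le K\tau_1\sqrt{|\Lambda|}$. Then $\|e^n\|\le\sum_{i=0}^{J-1}D_{n-i}$. Apply (8) and (T4), using $\tau_k\le2^{n-k}\tau_n$. $\blacksquare$

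For the Dirac–Fourier dictionary, each step costs $O(d\log d)$ operations and gains one bit in this bound. Once the error is below half the smallest nonzero coefficient, one hard thresholding returns the exact support.

The next result corresponds to the first experiment of [1], which uses a fixed threshold and coefficients of equal size.

**Corollary 4.2.** *Let $f$ be firm thresholding with ramp width $\delta\in[3/K,1]$. Let $\sigma=0$ and $\tau_n=\tau$ for all $n$. Suppose that the coefficients on $\Lambda$ have independent uniform phases and prescribed moduli in $[(1+\delta)\tau,K\tau]$. Then, with probability at least $1-N\exp(-\gamma N^{1/6})$,*
$$\|c^n-\alpha\|\le C\,16^{-n}\|\alpha\|\quad\text{for all }n.$$

*Proof.* Here $f_\tau(\alpha)=\alpha$, so (8) and (T4) give the bound for $n\le T=N$. Continue by induction. For $n>N$ and large $N$, the bound gives $\|We^k\|_\infty\le\tau$ for $n-J-1\le k<n$. Thus $e^{n-1}$ and $e^n$ are supported in $\Lambda$. Since $\|W_\Lambda\|\le\eta/(K+1)$, inequality (8) holds at step $n$ as well. $\blacksquare$

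The last consequence explains why shrinkage keeps its denoising power in a redundant dictionary.

**Corollary 4.3.** *Suppose that $\tau_n=\tau$ for $n_0\le n\le T$, and put $\hat c=f_\tau(\alpha+\nu)$. On the event of Theorem 3.5, for these $n$,*
$$\|c^n-\hat c\|\le2K\eta\,\|\hat c-\alpha\|+C\,16^{n_0-n}\big(\tau\sqrt{|\Lambda|}+\|\nu\|\big).$$

*Proof.* For $n>n_0$, inequality (8) gives
$$\|(c^n-\hat c)_{U_n}\|\le\eta\|c^{n-1}-\hat c\|+\eta\|\hat c-\alpha\|.$$
Apply (T4) from time $n_0$. Bound the initial distance by (14) and the first estimate in its proof. $\blacksquare$

Each $\nu_l$ is complex Gaussian with variance $\sigma^2$. Hence $\mathbb E\|\hat c-\alpha\|^2$ is exactly the risk of the same rule in an orthonormal basis of $\mathbb C^N$. For small $\rho$ and $\tau=\sigma\sqrt{\log(1/\rho)}$, this risk is $O(\sigma^2\rho N\log(1/\rho))$, the minimax order for $\rho N$-sparse vectors. Apart from a geometrically decaying term, the error of the iteration is within a factor $1\pm2K\eta$ of the error of $\hat c$.

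## 5. CONCLUSION

In every flat dictionary, GENERAL IT and BLOCK IT recover random signals with a linear number of terms, at a rate that does not depend on the dimension. They also denoise these signals almost as if the dictionary were orthonormal. The reason is Theorem 3.3: although restricted isometry can fail at order $\sqrt d$, it holds at order $d$ on a family that contains the sets the algorithms visit.

The results do not cover the experiments of [1] literally. The ramp in Corollary 4.2 may have any fixed width, but $\gamma$ depends on that width, so the discontinuous hard threshold remains open. So do real or deterministic signs. We have not optimized $\gamma$, and we do not know whether a dimension-free rate persists up to the phase transition of BP.
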